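# iLOLA Is Uncomputable: Infinite-Order Opponent Shaping in Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that shape each other's learning face an infinite regress. Willi et al. (2022) resolve it by defining infinite-order LOLA (iLOLA) as the limit of higher-order LOLA (HOLA). They refute one proposed closed form for this limit, and they observe that HOLA seems to converge below a game-dependent look-ahead rate. We ask whether iLOLA can be obtained from the game by *any* formula or algorithm. First, we show that in quadratic games the Taylor version of HOLA has a computable threshold and a closed-form limit, whereas exact HOLA has no single threshold even in the Tandem game. Second, we prove that exact HOLA is *universal*: the orbit of any polynomial map appears, without error, in the HOLA coefficients of a two-player quadratic game. Third, we deduce that the existence of iLOLA is $\Pi^0_3$-complete, and so strictly harder than the halting problem. Finally, we construct a quadratic game with rational coefficients in which iLOLA exists, is consistent, and leads both agents geometrically to a point that no algorithm can compute. In all the games we construct, naive learning converges rapidly to the unique Nash equilibrium.

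## 1 Introduction

Learning with Opponent-Learning Awareness (LOLA) lets an agent differentiate through its opponent's next learning step (Foerster et al., 2018). The agent treats that step as naive gradient descent, which is wrong if the opponent also uses LOLA. HOLA corrects this one level at a time: an agent of order $n+1$ shapes an opponent of order $n$.

Willi et al. (2022) call the limit of this hierarchy iLOLA. They prove that it is *consistent*, meaning that each agent models the other correctly, provided the updates and their derivatives converge. They also show that Competitive Gradient Descent (CGD; Schäfer and Anandkumar, 2019) is not a closed form for iLOLA. Their own method, COLA, trains neural networks to satisfy the consistency equations. In their experiments, HOLA converges when the look-ahead rate is below a threshold, and COLA then finds nearly the same updates.

This suggests that the right formula is still to be found, at least for quadratic games. There every HOLA update is affine, and consistency of affine updates is a finite system of polynomial equations. We therefore ask: *given a quadratic game, can one tell whether iLOLA exists, and compute it when it does?*

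**Contributions.** The answer to both parts is no. In Section 4.1, we first locate the difficulty. For the Taylor approximation of HOLA, the threshold picture is correct and the limit is a matrix inverse (Proposition 4.1). For exact HOLA, the picture already fails in the Tandem game (Proposition 4.2).

Second, in Section 4.2, we give our main construction. For any polynomial map, we build a quadratic game in which raising the order of reasoning iterates that map (Proposition 4.3).

Third, in Section 4.3, we determine the exact complexity of deciding whether iLOLA exists. It is $\Pi^0_3$-complete, even with the number of parameters fixed (Proposition 4.4).

Finally, in Section 4.4, we show that knowing iLOLA exists does not help. In one fixed game, both the update and the outcome it learns are uncomputable (Proposition 4.5).

## 2 Related work

Recursive reasoning *without* shaping is well understood. Willi et al. (2022) identify the series expansion of CGD with higher-order LookAhead, which is a geometric series. Liu and Pavel (2022) relate the limit of level-$k$ gradient play to a proximal point method. In these schemes an agent predicts the opponent's step but does not differentiate through it. The closest analysis of mutually consistent models in quadratic games is by Calderone et al. (2023). They study conjectural variations, a different notion of consistency, through Riccati equations.

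The closest impossibility result is due to Andrade et al. (2022), who prove that replicator dynamics in matrix games are Turing complete. Their computation is carried by the strategies as they evolve in continuous time. Ours takes place inside the definition of a *single* update, and the resulting learning dynamics can be an affine contraction. To our knowledge, the computability of iLOLA has not been studied before.

Polynomial dynamics are known to support computation. Graça et al. (2008) simulate Turing machines by polynomial differential equations, building on the two-phase method of Branicky (1995). Discrete time raises additional obstacles (Bournez, 2026), but undecidability results are known there too (Bell, 2026; arXiv:2612.22225). We need a version that controls the convergence of every coordinate, which we prove in Appendix C. It combines Branicky's method with the decreasing step sizes of stochastic approximation (Benaïm, 1999). Our uncomputable limit follows the idea of Specker (1949). The main new ingredient is the embedding of polynomial dynamics into HOLA.

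## 3 Background

### 3.1 Quadratic games

Two players control $x\in\mathbb R^{d_1}$ and $y\in\mathbb R^{d_2}$ and minimize losses $L^1$ and $L^2$. We write $\theta=(x,y)$. A game is *quadratic* if both losses are polynomials of degree at most two. A game or polynomial map is *rational* if its coefficients are rational.

**Definition 3.1 (Benign games).** A quadratic game is *benign* if the naive step $\theta\mapsto\theta-(\nabla_xL^1,\nabla_yL^2)$ is a linear map of operator norm at most $1/4$.

In a benign game, each loss is strictly convex in its owner's parameters and the origin is the unique Nash equilibrium. Naive learning converges to it geometrically from every starting point.

### 3.2 HOLA and iLOLA

Fix a look-ahead rate $\alpha>0$. *Exact HOLA* starts from $h^{-1}=0$ and sets

$$h_1^{n+1}=-\alpha\nabla_x\big(L^1(x,y+h_2^n)\big),\qquad h_2^{n+1}=-\alpha\nabla_y\big(L^2(x+h_1^n,y)\big).\tag{1}$$

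The gradients pass through the functions $h^n_i(\theta)$. *Taylor HOLA* replaces $L^1(x,y+h_2^n)$ by $L^1+(\nabla_yL^1)^\top h_2^n$, and likewise for player 2. Unless stated otherwise, we mean exact HOLA.

If $h^n$ converges pointwise, its limit $h$ is *iLOLA*. A pair of update functions is *consistent* if it is a fixed point of (1). In a quadratic game, each $h^n$ is affine and (1) is a polynomial map of its coefficients. Pointwise convergence is then convergence of coefficients, so iLOLA is consistent whenever it exists.

### 3.3 Computability

A real number is *computable* if an algorithm can approximate it to any requested precision. It *computes the halting problem* if access to such approximations suffices to decide halting.

A set of integers is $\Pi^0_3$ if it has the form $\{e:\forall j\,\exists m\,\forall n\ \mathcal R(e,j,m,n)\}$ with $\mathcal R$ decidable. It is $\Pi^0_3$*-complete* if, in addition, every such set many-one reduces to it. Complete sets remain undecidable given an oracle for the halting problem.

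## 4 Method and theory

In this section, we first compare the two versions of HOLA. We then show that exact HOLA is universal and derive the consequences for iLOLA.

### 4.1 Taylor HOLA has a threshold, exact HOLA does not

**Proposition 4.1.** *From any rational quadratic game one can compute an algebraic number $\rho\ge0$ such that Taylor HOLA converges if and only if $\alpha\rho<1$. For rational $\alpha$, the limit then has rational coefficients, found by solving a linear system. The same holds for exact HOLA if each loss is affine in the opponent's parameters.*

*Proof.* In Appendix A. ∎

The Tandem game of Letcher et al. (2019) has losses $L^1=(x+y)^2-2x$ and $L^2=(x+y)^2-2y$. These are not affine in the opponent's parameter, and the conclusion fails.

**Proposition 4.2.** *In the Tandem game, iLOLA exists for $\alpha\le3/8$ and does not exist for $\alpha=1/2$. It exists again at $\alpha=\mu/2\approx0.772$, where $\mu\in(1,2)$ solves $\mu^3-2\mu^2+2\mu-2=0$.*

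*Proof.* In Appendix A. The slopes of the HOLA updates follow the logistic family. ∎

The first two statements explain the change between $\alpha=0.3$ and $\alpha=0.5$ in Table 1 of Willi et al. (2022). The third shows that the convergent rates do not form an interval.

### 4.2 HOLA runs every polynomial map

From now on $\alpha=1$. Any other rational rate is obtained by rescaling the losses.

**Proposition 4.3.** *From any rational polynomial map $p:\mathbb R^\ell\to\mathbb R^\ell$ one can compute a benign rational quadratic game, an integer $k\ge1$ and a rational $\varepsilon>0$ such that:*

1. *for all $n\ge3$ and $i\le\ell$,*
$$\frac{\partial (h_2^n)_i}{\partial x_i}=\varepsilon^4\,\big(p^{\lceil n/k\rceil}(0)\big)_i,$$
*where $p^j$ is the $j$-th iterate of $p$;*
2. *iLOLA exists if and only if $p^j(0)$ converges as $j\to\infty$.*

*The number of parameters depends only on $\ell$ and a bound on the degree of $p$.*

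*Proof.* In Appendix B. We reduce $p$ to a recursion $Z\mapsto S+UZVZW$ on diagonal matrices. We then split each player's parameters into blocks. Every two orders of reasoning move $Z$ to a new block of the opponent's Jacobian. Along the way, $Z$ is copied, and the two copies are multiplied. ∎

There are two obstacles. Hessians are symmetric, so every connection that carries information forward also carries unwanted terms backward. Moreover, HOLA must start from naive learning, so we cannot choose its initial state. The construction routes all unwanted terms into blocks that are never read.

### 4.3 The existence of iLOLA is undecidable

**Proposition 4.4.** *There is a fixed $d$ such that deciding whether iLOLA exists is $\Pi^0_3$-complete for benign rational quadratic games with $d$ parameters per player.*

*Proof.* In Appendix D. ∎

Convergence of an arbitrary computable sequence of rationals is a $\Pi^0_3$ question. Knowing that a sequence comes from HOLA in a benign game therefore does not make the question any easier.

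### 4.4 iLOLA can exist and be uncomputable

**Proposition 4.5.** *There is a benign rational quadratic game in which:*

1. *iLOLA exists and is consistent;*
2. *the step $\theta\mapsto\theta+h(\theta)$ contracts distances by a factor of at least two, so iLOLA agents converge to a single point $\theta^*$ from every initialization;*
3. *some coefficient of $h$ and some coordinate of $\theta^*$ each compute the halting problem, and so are not computable;*
4. *there are consistent affine updates with rational coefficients arbitrarily close to those of $h$.*

*Proof.* In Appendix E. ∎

Thus no formula that can be evaluated to any requested precision gives iLOLA in all quadratic games. By the last item, finding a consistent update and finding iLOLA are different problems. In this game the consistency loss has exact rational zeros. Yet no algorithm, COLA included, can select iLOLA among the zeros with guaranteed accuracy.

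## 5 Conclusion and Future Work

We showed that exact opponent shaping between two players with quadratic losses can carry out any computation. As a result, the existence of iLOLA is $\Pi^0_3$-complete and its value can be uncomputable. In the same games, Taylor iLOLA is a matter of linear algebra. Willi et al. (2022) saw first-order exact and Taylor LOLA behave differently in only one of their games. At infinite order, the two lie on opposite sides of computability.

Our games are general-sum, high-dimensional and finely tuned, and each loss has large curvature in the opponent's parameters. We make no claim about generic games, or about very small look-ahead rates in a fixed game. It remains open whether universality holds in zero-sum or identical-interest games, and how few parameters it needs.

## References

- Andrade, G. P., Frongillo, R., and Piliouras, G. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.
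- Bell, J. An undecidable problem in dynamics. arXiv:2610.22123, 2026.
- Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- Bournez, O. Primitive recursion without composition: Dynamical characterizations, from neural networks to polynomial ODEs. arXiv:2604.24356, 2026.
- Branicky, M. S. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science* 138, 1995.
- Calderone, D. J., Chasnov, B. J., Burden, S. A., and Ratliff, L. J. Consistent conjectural variations equilibrium: Characterization & stability for a class of continuous games. arXiv:2305.11866, 2023.
- Foerster, J., Chen, R. Y., Al-Shedivat, M., Whiteson, S., Abbeel, P., and Mordatch, I. Learning with opponent-learning awareness. *AAMAS*, 2018.
- Graça, D. S., Campagnolo, M. L., and Buescu, J. Computability with polynomial differential equations. *Advances in Applied Mathematics* 40, 2008.
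- Letcher, A., Foerster, J., Balduzzi, D., Rocktäschel, T., and Whiteson, S. Stable opponent shaping in differentiable games. *ICLR*, 2019.
- Liu, Z. and Pavel, L. Recursive reasoning in minimax games: A level $k$ gradient play method. *NeurIPS*, 2022.
- Minsky, M. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- *Positivity is undecidable for polynomial maps*. arXiv:2612.22225, 2026.
- Rice, H. G. Recursive real numbers. *Proceedings of the AMS* 5, 1954.
- Schäfer, F. and Anandkumar, A. Competitive gradient descent. *NeurIPS*, 2019.
- Specker, E. Nicht konstruktiv beweisbare Sätze der Analysis. *Journal of Symbolic Logic* 14, 1949.
- Willi, T., Letcher, A., Treutlein, J., and Foerster, J. COLA: Consistent learning with opponent-learning awareness. *ICML*, 2022. arXiv:2203.04098.

## A Proofs of Propositions 4.1 and 4.2

**Taylor HOLA.** The recursion has the form $h^{n+1}=\alpha(b+Mh^n)$. Here $b=-(\nabla_xL^1,\nabla_yL^2)$, and $M$ is a rational linear operator on the space of affine update pairs. Hence $h^n=\alpha\sum_{j=0}^n(\alpha M)^jb$.

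Restrict $M$ to the span of $b,Mb,M^2b,\dots$, and let $\rho$ be its spectral radius there (zero if $b=0$). If $\alpha\rho<1$, the series converges to $\alpha(I-\alpha M)^{-1}b$. Conversely, convergence forces $(\alpha M)^jb\to0$. Then $(\alpha M)^j\to0$ on the whole span, so $\alpha\rho<1$.

If each loss is affine in the opponent's parameters, the Taylor expansion is exact and the two recursions agree. ∎

**The Tandem game.** Put $\mu=2\alpha$. Substitution in (1) shows that both players use $h^n_i=(m_n-1)(x+y)+c_n$, where $m_{-1}=1$, $c_{-1}=0$ and

$$m_{n+1}=g(m_n):=1-\mu m_n^2,\qquad c_{n+1}=\mu-\mu m_nc_n.$$

The positive fixed point $m_*$ of $g$ satisfies $\mu m_*=(\sqrt{1+4\mu}-1)/2$, which is less than $1$ for $\mu<2$. For such $\mu$, if $m_n\to m_*$ then $c_n$ also converges.

For $\mu\le3/4$, the map $g$ is decreasing and sends $[0,1]$ into itself. The even and odd subsequences of $m_n$ are therefore monotone and converge to roots of

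$$g(g(m))-m=(1-m-\mu m^2)(\mu^2m^2-\mu m+1-\mu).$$

The second factor has discriminant $\mu^2(4\mu-3)$, and at $\mu=3/4$ its double root is $m_*$. So $m_n\to m_*$.

For $\mu=1$, the sequence $m_n$ alternates between $0$ and $1$. Finally, the cubic equation says that $m_1=\mu-1=-m_0$. Since $g$ is even, $m_n=m_1=m_*$ for all $n\ge1$. ∎

## B Proof of Proposition 4.3

### B.1 A normal form for polynomial maps

**Lemma B.1.** *From $p$ one can compute integers $m,d$ and rational $m\times m$ matrices $S,U,V,W$, with $S$ diagonal, such that the matrices*

$$Z^{(0)}=0,\qquad Z^{(j+1)}=S+UZ^{(j)}VZ^{(j)}W$$

*are diagonal and satisfy the following.*

*(a) The first $\ell$ diagonal entries of $Z^{(j)}$ form the vector $z_j=p^{\lceil j/d\rceil}(0)$.*

*(b) For $j\ge d$, each other diagonal entry is a fixed rational polynomial in $z_{j-i}$, for some fixed $0\le i<d$.*

*The numbers $m,d$ depend only on $\ell$ and the degree bound.*

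*Proof.* Consider $m$ variables that start at zero and are updated simultaneously. Each update rule is a constant plus a sum of terms $v\cdot(\text{variable }a)\cdot(\text{variable }b)$. We require that, over all rules, each variable occurs at most once as a left factor and at most once as a right factor.

Put the constants on the diagonal of $S$. For each term in the rule of variable $i$, set $U_{ia}=1$, $V_{ab}=v$ and $W_{bi}=1$, with all other entries zero. By the requirement, $S+UZVZW$ is diagonal for diagonal $Z$, and it performs the update.

We build such a system in layers $0,\dots,d-1$. Layer $0$ consists of $\ell$ registers, whose value at time $j$ we call $z_j$. A *unit* is an extra variable with the constant rule $1$. Each unit is used only once.

A variable can be passed to the next layer, or duplicated, by multiplying it by a unit on the right, on the left, or both. We duplicate the registers often enough and then multiply the copies in pairs. In this way the last layer holds $\ell$ copies of every nonconstant monomial up to the degree bound. The rule of register $i$ is $p_i(0)$ plus the terms (coefficient)·(monomial)·(unit) of $p_i$.

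Units differ from $1$ only at time $0$, when the variables they multiply vanish. So at time $j$, a variable in layer $i$ equals its monomial evaluated at $z_{j-i}$, where $z_j=0$ for $j\le0$. Hence $z_j=p(z_{j-d})$ for $j\ge1$, which gives (a) and (b). ∎

Set $Z_t=0$ for $t\le0$ and $Z_t=Z^{(\lceil t/9\rceil)}$ for $t\ge1$. Then

$$Z_{t+1}=S+UZ_{t-8}VZ_{t-8}W\qquad(t\ge0).\tag{2}$$

### B.2 The game

Let $\mathcal V=\mathbb R^{26m}$, divided into blocks of size $m$ labelled $0,\dots,12,0^*,\dots,12^*$. We write $A[a,b]$ for the matrix with $A$ in block $(a,b)$ and zeros elsewhere, and $[a,b]$ when $A=I$. A matrix *has rows* (or *columns*) in a set of labels if all its other block rows (or columns) vanish. Define

$$\Sigma=\sum_{s=0}^{12}\big([s,s^*]+[s^*,s]\big),\qquad K=\sum_{s\notin\{5,8,12\}}\big([s+1,s^*]+[s^*,s+1]\big).$$

The matrix $N=K\Sigma$ moves blocks one step along the three chains

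$$0\to1\to\dots\to5,\qquad 6\to7\to8,\qquad 9\to\dots\to12.$$

It moves starred blocks along the reversed chains, and it sends the last block of each chain to zero. Next define

$$\begin{aligned}
\Delta&=[9,3]+W^\top[6,5]+U[0,12],\\
\Gamma&=[3,9]+[5,6]+V[12,8^*]+[8,0],\\
\hat S&=S[0,8]+S[8,0],\\
\bar Q&=\Delta K=[9,2^*]+W^\top[6,4^*]+U[0,11^*],\\
\bar R&=K\Gamma=[2^*,9]+[4^*,6]+V[11^*,8^*]+[7^*,0].
\end{aligned}$$

Let $P$ be the projection onto the blocks in $\mathcal I=\{0,6,9,2^*,4^*,7^*,8^*,11^*\}$. By inspection,

$$P\Sigma P=0,\quad \Delta=P\Delta(I-P),\quad \Gamma=(I-P)\Gamma P,\quad \bar Q=P\bar QP,\quad \bar R=P\bar RP.\tag{3}$$

Each player's parameter space is $\mathcal V\oplus\mathcal V$. We call the two summands *main* and *auxiliary*. Labels refer to main blocks, and matrices on $\mathcal V$ are extended by zero. Fix a rational $\varepsilon\in(0,1)$. Put $B_0=\Delta-\bar R\Sigma$ and $D_0=\Gamma-\Sigma\bar Q$, and define

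$$B=\begin{pmatrix}B_0&P\\0&0\end{pmatrix},\qquad D=\begin{pmatrix}D_0&0\\P&0\end{pmatrix},\qquad E=\Pi_1^\top\Sigma\Pi_1,\qquad C=\Pi_2^\top\Sigma\Pi_2,$$

where

$$\Pi_1=\begin{pmatrix}I&\ \varepsilon^2\bar R-D_0\end{pmatrix},\qquad \Pi_2=\begin{pmatrix}I&\ (\varepsilon^2\bar Q-B_0)^\top\end{pmatrix}.$$

The main-by-main parts of $C$ and $E$ both equal $\Sigma$. From (3),

$$B=PB(I-P),\qquad D=(I-P)DP,\qquad PCP=PEP=0.\tag{4}$$

The auxiliary parameters serve to absorb the initial condition of HOLA. Set $\delta=\varepsilon^{-2}D-\bar R$ and $\delta'=\varepsilon^{-2}B-\bar Q$. Then $\Pi_1\delta=0$ and $\delta'\Pi_2^\top=0$, so

$$\delta=\delta P,\qquad E\delta=0,\qquad \delta'=P\delta',\qquad \delta'C=0.\tag{5}$$

Finally, let $T=\varepsilon^2P+\varepsilon(I-P)$ on $\mathcal V\oplus\mathcal V$. The losses are

$$L^1=\tfrac12\|x\|^2-\Phi(Tx,T^{-1}y),\qquad L^2=\tfrac12\|y\|^2-\Psi(T^{-1}x,Ty),$$

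where

$$\begin{aligned}
\Phi(u,v)&=\tfrac12u^\top(K+\hat S)u+u^\top Bv+\tfrac12v^\top Cv,\\
\Psi(u,v)&=\tfrac12v^\top Kv+u^\top Dv+\tfrac12u^\top Eu.
\end{aligned}$$

By (4), the matrix of the naive step is

$$\begin{pmatrix}T(K+\hat S)T&\varepsilon B\\ \varepsilon D^\top&TKT\end{pmatrix}.$$

Since $K,\hat S,B,D$ do not depend on $\varepsilon$, the game is benign for all $\varepsilon$ below a computable bound.

### B.3 The HOLA recursion

Write

$$x+h_1^n=T(XTx+QTy),\qquad y+h_2^n=T(R^\top Tx+YTy).$$

At order $-1$ we have $X=Y=T^{-2}$ and $Q=R=0$. With $u=Tx$ and $w=Ty$, equation (1) reads

$$x+h_1^{n+1}=T\,\nabla_u\big(\Phi(u,R^\top u+Yw)\big),\qquad y+h_2^{n+1}=T\,\nabla_w\big(\Psi(Xu+Qw,w)\big).$$

So $X$ and $Y$ stay symmetric. Marking the next order by $+$, we obtain

$$\begin{aligned}
X^+&=K+\hat S+BR^\top+RB^\top+RCR^\top,& Q^+&=(B+RC)Y,\\
Y^+&=K+D^\top Q+Q^\top D+Q^\top EQ,& R^+&=X(D+EQ).
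\end{aligned}$$

Define

$$\hat\Delta=B+\bar RC=\begin{pmatrix}\Delta&*\\0&0\end{pmatrix},\qquad \hat\Gamma=D+E\bar Q=\begin{pmatrix}\Gamma&0\\ *&0\end{pmatrix}.$$

By (3) and (4),

$$\hat\Delta=P\hat\Delta(I-P),\qquad \hat\Gamma=(I-P)\hat\Gamma P.\tag{6}$$

Now substitute $X=K+\xi$, $Q=\bar Q+q$, $R=\bar R+r$ and $Y=K+\eta$. The products $B\bar R^\top$, $\bar RC\bar R^\top$, $D^\top\bar Q$ and $\bar Q^\top E\bar Q$ vanish by (3) and (4). Also $\hat\Delta K=\bar Q$ and $K\hat\Gamma=\bar R$. This leaves

$$\begin{aligned}
\xi^+&=\hat S+\hat\Delta r^\top+r\hat\Delta^\top+rCr^\top,& q^+&=rCK+(\hat\Delta+rC)\eta,\\
\eta^+&=\hat\Gamma^\top q+q^\top\hat\Gamma+q^\top Eq,& r^+&=KEq+\xi(\hat\Gamma+Eq).
\end{aligned}\tag{7}$$

Thus $(r,\eta)$ determines the next $(\xi,q)$, and conversely. When the inputs have only main rows and columns, we may replace $\hat\Delta,\hat\Gamma,C,E$ in (7) by $\Delta,\Gamma,\Sigma,\Sigma$.

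### B.4 Two orders advance the computation by one step

Define

$$r_t=\sum_{s=0}^5Z_{t-s}[s,s]+\sum_{s=6}^8W^\top Z_{t-s}[s,s]+\sum_{s=9}^{12}Z_{t+5-s}[s,s]+\sum_{s=0}^2UZ_{t-8-s}V\,[s,(8-s)^*],$$

$$\eta_t=Z_{t-4}[4,9]+Z_{t-4}[9,4].$$

**Lemma B.2.** *Let $t\ge0$. If $(r,\eta)=(r_t,\eta_t)$ at order $n$, then $(r,\eta)=(r_{t+1},\eta_{t+1})$ at order $n+2$.*

*Proof.* The unstarred columns of $\Delta+r_t\Sigma$ lie in $\{3,5,6,7,8,12\}$, while $\eta_t$ has rows in $\{4,9\}$. So their product vanishes. At order $n+1$ we therefore have $q=r_tN^\top$ and $\xi=G+G^\top$, where

$$G=S[0,8]+Z_{t-3}[9,3]+W^\top Z_{t-5}[6,5]+UZ_{t-7}[0,12]+\sum_{s=0}^2UZ_{t-8-s}VZ_{t-8+s}W\,[s,8-s].$$

The rows of $q$ and the columns of $\xi$ are unstarred, so $q^\top\Sigma q=0$ and $\xi\Sigma q=0$.

The matrix $\Gamma$ has rows in $\{3,5,8,12\}$. The only block of $q$ in these rows is $Z_{t-3}[3,4]$. Hence $\Gamma^\top q=Z_{t-3}[9,4]$, and $\eta=\eta_{t+1}$ at order $n+2$.

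Since $G^\top$ has columns in $\{0,1,2,6,9\}$, we have $G^\top\Gamma=0$. Using (2),

$$\xi\Gamma=Z_{t+1}[0,0]+W^\top Z_{t-5}[6,6]+Z_{t-3}[9,9]+UZ_{t-7}V[0,8^*].$$

These are the first terms of the four sums defining $r_{t+1}$. The matrix $Nq=Nr_tN^\top$ shifts each sum in $r_t$ by one place and deletes its last term. This supplies all the remaining terms of $r_{t+1}$. ∎

### B.5 The first orders

Let $\mathcal J$ consist of $\mathcal I$ and its successors under $N$:

$$\mathcal J=\mathcal I\cup\{1,7,10,1^*,3^*,6^*,10^*\}.$$

This set is disjoint from $\{3,5,8,12,0^*\}$. The matrix $F=(K+\hat S)\Sigma P=NP+S[0,8^*]$ has rows in $\mathcal J$. Note that $r_1=S[0,0]$ and $r_2=S[0,0]+S[1,1]$. We claim that the first orders are as follows, where $J$ and $J'$ have rows and columns in $\mathcal J$.

| $n$ | $\xi$ | $q$ | $r$ | $\eta$ |
|---|---|---|---|---|
| 0 | $\hat S$ | $\delta'$ | $\delta$ | $0$ |
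| 1 | $\hat S$ | $\delta N^\top$ | $r_1+F\delta'$ | $0$ |
| 2 | $\hat S+J$ | $S[0,1]$ | $r_1$ | $J'$ |
| 3 | $\hat S$ | $S[0,1]$ | $r_2$ | $0$ |

**Order 0.** We have $X=K+\hat S$ and $Y=K$. By (4), $Q=BT^{-2}=\varepsilon^{-2}B$ and $R=T^{-2}D=\varepsilon^{-2}D$.

**Order 1.** By (4)–(6), the products $\hat\Delta\delta^\top$, $\delta C\delta^\top$, $\hat\Gamma^\top\delta'$ and $\delta'^\top E\delta'$ vanish. The remaining terms of (7) are $\delta CK=\delta N^\top$, $\hat S\hat\Gamma=r_1$ and $(K+\hat S)E\delta'=F\delta'$.

**Order 2.** Since $\delta'C=0$ and $r_1=r_1P$, we get $q=r_1N^\top=S[0,1]$, and $J$ is $F\delta'\hat\Delta^\top$ plus its transpose. Since $E\delta=0$, we get $r=\hat S\hat\Gamma=r_1$, and $J'$ is $\hat\Gamma^\top\delta PN^\top$ plus its transpose. By (6), both have rows and columns in $\mathcal J$.

**Order 3.** The main columns of $\hat\Delta+r_1C$ lie in $\{3,5,12,0^*\}$, so this matrix annihilates $J'$. The main rows of $\hat\Gamma+E\,S[0,1]$ lie in $\{3,5,8,12,0^*\}$, so this matrix is annihilated by $J$. Dropping $J$ and $J'$ from (7) gives the last line of the table.

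The same computation gives $(r,\eta)=(r_2,0)$ at order $4$. Since $\eta_2=0$, Lemma B.2 now yields

$$(r,\eta)=(r_t,\eta_t)\quad\text{with }t=\lceil n/2\rceil,\qquad\text{for all }n\ge3.\tag{8}$$

Block $(0,0)$ of $TR^\top T$ is therefore $\varepsilon^4Z_{\lceil n/2\rceil}$. By Lemma B.1(a), this proves item 1 with $k=18d$. In particular, the orbit converges if HOLA does.

Conversely, suppose the orbit converges. Then $Z_t$ converges by Lemma B.1. So $(r,\eta)$ converges by (8), and $(\xi,q)$ converges by (7). This proves item 2. Each player has $52m$ parameters. ∎

## C A polynomial orbit that follows a counter machine

Notation in this appendix is independent of Appendix B. A *counter machine* is a map $g:\{0,1\}^k\to\{-1,0,1\}^k$ with $k\ge2$. Its run from $a_0\in\mathbb N^k$ is $a_{n+1}=a_n+g(\operatorname{sgn}a_n)$. We only consider runs that stay in $\mathbb N^k$.

Register machines, which can execute any algorithm (Minsky, 1967), take this form once each control state is given its own $0/1$ counter. We call $c_n=a_{n,1}+a_{n,2}$ the *height* at step $n$.

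**Lemma C.1.** *For every counter machine there are a rational polynomial map $p$ on $\mathbb R^{4k+3}\times\mathbb R$ and a rational polynomial $\lambda$ with the following property. From $a_0$ one can compute a rational point whose orbit $(s_t,\psi_t)$ has $\lambda_t:=\lambda(s_t)\in(0,1)$, $\psi_t>0$ and*

$$s_t\to0,\qquad \tau_t:=\sum_{i<t}\lambda_i\to\infty,\qquad \big|\log\psi_t+2\pi c_{n(t)}\big|\le17,$$

*where $n(t)=\lfloor\tau_t/(2\pi)\rfloor$.*

*Proof.* We use the maximum norm throughout.

**Step 1: a robust flow.** Write $z=(\zeta,\chi,\nu,\kappa)\in\mathbb C^k\times\mathbb R^k\times\mathbb R^k\times\mathbb C=\mathbb R^{4k+2}$. Let $H$ equal $1$ below $1/10$ and $0$ above $1/4$, with linear interpolation in between. Let $G(\chi)$ be the multilinear extension of $g$ evaluated at $(H(\chi_1),\dots,H(\chi_k))$. Then $G(e^{-\varphi})=g(\operatorname{sgn}a)$ whenever $a\in\mathbb N^k$ and $\|\varphi-2\pi a\|\le1$. Writing $u_\pm=\max(\pm u,0)$, set

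$$F(z)=-6(\operatorname{Im}\kappa)_+\operatorname{Im}\zeta+\pi(\operatorname{Im}\kappa)_-\,\nu,\qquad \tilde F(z)=6(\operatorname{Im}\kappa)_+\big(G(\chi)-\nu\big).$$

For a Lipschitz curve $(\varphi(\tau),\nu(\tau))$ starting at $(2\pi a_0,0)$, put $z(\tau)=(e^{i\varphi},e^{-\varphi},\nu,e^{i\tau})$. Call the curve *accurate* if, almost everywhere,

$$\|\dot\varphi-F(z(\tau))\|\le10^{-3},\qquad\|\dot\nu-\tilde F(z(\tau))\|\le10^{-3}.$$

We claim that, as long as the curve is accurate,

$$\|\nu\|\le2,\qquad \operatorname{dist}\big(\varphi,[2\pi a_n,2\pi a_{n+1}]\big)\le1\qquad\text{for }\tau\in[2\pi n,2\pi(n+1)].\tag{9}$$

Assume inductively that $\|\varphi-2\pi a_n\|\le1/2$ and $\|\nu\|\le3/2$ at time $2\pi n$. Let $g_n=a_{n+1}-a_n$.

In the first half-period, the error $u=|\varphi_j-2\pi a_{n,j}|$ obeys $\dot u\le-3u\sin\tau+10^{-3}$ while $u\le1$. It therefore stays below $1$ and ends below $e^{-6}/2+\pi/1000<0.005$. Hence $G=g_n$ throughout. So $\|\nu\|\le2$ throughout, and $\|\nu-g_n\|$ ends below $\frac52e^{-12}+\pi/1000<0.005$.

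In the second half-period, $\tilde F=0$, so $\|\nu-g_n\|<0.01$. Also $F=\pi|\sin\tau|\,\nu$, and $\pi|\sin\tau|$ has integral $2\pi$. Thus $\varphi$ traverses the segment in (9) with error at most $0.005+0.02\pi+\pi/1000<1/2$.

This completes the induction. In particular, $z(\tau)\in[-3,3]^{4k+2}$.

**Step 2: discretization.** By the Weierstrass theorem, choose rational polynomial maps $A,\tilde A$ within $10^{-3}/2$ of $F,\tilde F$ on $\mathcal Q=[-4,4]^{4k+2}$. Let $M\ge1$ bound them on $\mathcal Q$, and let $d\ge1$ exceed their degrees. For a rational $\sigma_0\in(0,1/(2M))$, define

$$\lambda_t=\sigma_t^d,\qquad\sigma_{t+1}=\sigma_t(1-\lambda_t).$$

Then $\sigma_t\downarrow0$, which forces $\sum\lambda_t=\infty$. Moreover $\sum\lambda_t^2\le\sum\sigma_t\lambda_t=\sigma_0$.

Start from $\zeta_j=\kappa=1$, $\nu=0$ and rational $\chi_j>0$ with $|\log\chi_j+2\pi a_{0,j}|\le\sigma_0$. Define $z_{t+1}$ from $z_t$ by

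$$\zeta_j^+=\zeta_j(1+i\lambda_tA_j),\quad \chi_j^+=\chi_j(1-\lambda_tA_j),\quad \nu^+=\nu+\lambda_t\tilde A,\quad \kappa^+=\kappa(1+i\lambda_t),$$

with $A,\tilde A$ evaluated at $z_t$. Put $\varphi_t=2\pi a_0+\sum_{i<t}\lambda_iA(z_i)$, and interpolate $(\varphi_t,\nu_t)$ linearly between the times $\tau_t$.

Suppose that $z_i\in\mathcal Q$ for $i<t$ and that this curve is accurate on $[0,\tau_t]$. We use $|\log(1+u)-u|\le|u|^2$ for complex $|u|\le1/2$. It shows that the coordinates $\zeta_j,\chi_j,\kappa$ of $z_t$ and $z(\tau_t)$ differ by factors $e^w$ with $|w|\le(M^2+1)\sigma_0$. Their $\nu$-coordinates agree.

By (9), it follows that $z_t\in\mathcal Q$ if $\sigma_0$ is small. The curve then has speed at most $M$ on $[\tau_t,\tau_{t+1}]$. So $\|z_t-z(\tau)\|=O(\sigma_0)$ on that interval, with a constant depending only on $M$. Since $F,\tilde F$ are Lipschitz on $\mathcal Q$, the curve is accurate there too.

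Hence one sufficiently small $\sigma_0$, independent of $t$ and $a_0$, makes the curve accurate forever and keeps $z_t$ in $\mathcal Q$. We also require $(M^2+1)\sigma_0\le1$. For $\psi_t=\chi_{t,1}\chi_{t,2}$, equation (9) gives

$$|\log\psi_t+2\pi c_{n(t)}|\le2(2\pi+2)<17.$$

**Step 3: shrinking the state.** The update has the form $z^+=z+\sigma^df(z)$, where $f$ is a rational polynomial map of degree at most $d$. In the variables $\sigma$, $\hat z=\sigma z$ and $\psi$, it becomes

$$\sigma^+=\sigma-\sigma^{d+1},\qquad \hat z^+=(1-\sigma^d)\big(\hat z+\sigma^{d+1}f(\hat z/\sigma)\big),\qquad \psi^+=\psi\prod_{j=1}^2\big(1-\sigma^dA_j(\hat z/\sigma)\big).$$

The powers of $\sigma$ clear all denominators, so this is a rational polynomial map $p$. Since $z_t$ is bounded, $s_t=(\sigma_t,\hat z_t)\to0$. ∎

Because $0<\lambda_t<1$, the computable sequence $n(t)$ takes every value $n\in\mathbb N$, and

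$$5\le\sum_{t:\,n(t)=n}\lambda_t\le8.\tag{10}$$

## D Proof of Proposition 4.4

**Upper bound.** The coefficients of $h^n$ are rationals computable from the game and $n$. The statement that they form a Cauchy sequence has the form $\forall\exists\forall$.

**From enumerations to heights.** Take a counter machine that *announces* an infinite sequence of natural numbers. It announces a number by entering a designated state with that number in counter 1. Add a timer, counter 2, which increases at every step of the original machine. At each announcement, insert a pause. During the pause, the timer is moved unit by unit into a spare counter and then moved back.

During a pause for the number $j$, the height is at least $j$ and reaches $j$. It takes each value a bounded number of times. Outside the pauses, the height is at least the number of original steps so far. Consequently:

- **(H1)** $c_n$ is unbounded.
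- **(H2)** $c_n\to\infty$ if and only if each number is announced finitely often.
- **(H3)** If no number is announced twice, then $\sum_ne^{-2\pi c_n}<\infty$.

**Lower bound.** Fix a $\Pi^0_3$-complete set $\mathcal A=\{e:\forall j\,\exists m\,\forall n\ \mathcal R(e,j,m,n)\}$. On input $e$, our machine keeps a candidate $m_j$ for each $j$, initially $0$. At stage $s$, it first announces $s$. Then, for each $j\le s$, it checks whether $\mathcal R(e,j,m_j,n)$ fails for some $n\le s$. If so, it increments $m_j$ and announces $j$.

The number $j$ is announced finitely often exactly when $\exists m\,\forall n\ \mathcal R(e,j,m,n)$. By (H2), $e\in\mathcal A$ if and only if $c_n\to\infty$.

Apply Lemma C.1 to this machine. By (H1), $\liminf\psi_t=0$. So the orbit converges if and only if $\psi_t\to0$, which holds if and only if $c_n\to\infty$.

Translate the starting point to the origin and apply Proposition 4.3. We obtain, computably in $e$, a benign game in which iLOLA exists if and only if $e\in\mathcal A$. Translation preserves dimension and degree, so the number of parameters does not depend on $e$. ∎

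## E Proof of Proposition 4.5

**An uncomputable limit.** Let the machine announce the elements of the halting set without repetition, with the timer and pauses of Appendix D. Apply Lemma C.1, and add a first coordinate

$$\omega_0=0,\qquad\omega_{t+1}=\omega_t+\lambda_t\psi_t.$$

By (H3) and (10), $\psi_t\to0$ and $\omega_t$ increases to a finite limit $\Omega>0$. So the whole orbit converges.

The number $\Omega$ computes the halting problem. Given $j$, use approximations of $\Omega$ to find $t$ with $\Omega-\omega_t<e^{-17-2\pi j}$. By (10), a step $n>n(t)$ of height $j$ would add at least $5e^{-17-2\pi j}$ to $\omega$ after time $t$. So there is no such step. Thus $j$ is in the halting set if and only if it is announced by step $n(t)$.

Translate the starting point to the origin. The limit of the orbit becomes $\Omega$ followed by rational coordinates. Build the game of Appendix B for this map.

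By Lemma B.1, $Z_t\to Z(\Omega)$, where $Z(\omega)$ is diagonal with entries in $\mathbb Q[\omega]$ and first entry $\omega$. Let $M(\omega)$ be the matrix of $\theta\mapsto\theta+h^n(\theta)$ obtained by putting $Z(\omega)$ in place of every $Z_t$ in the formulas of Section B.4. Those formulas do not involve $\varepsilon$, and $\|T\|\le\varepsilon$. We may therefore choose $\varepsilon$ so small that $\|M(0)\|\le1/2$ and $\|M(\Omega)\|\le1/2$.

**Moving the outcome.** Let $\mathbf e$ be the first coordinate vector of block $1$. Add the term $\mathbf e^\top v$ to $\Phi(u,v)$. This changes $L^1$ by a function of $y$ alone, so the game remains benign.

The matrices $X,Q,R,Y$ are unaffected, but $h_i^n$ gains a constant term $T\beta_i^n$. We have $\beta_1^0=\beta_2^0=0$ and

$$\beta_1^{n+1}=(B+RC)\beta_2^n+R\mathbf e,\qquad \beta_2^{n+1}=(\hat\Gamma+Eq)^\top\beta_1^n,$$

where $R$ and $q$ are taken at order $n$.

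Block column $1$ vanishes in each of $\bar R$, $\delta$, $\delta'$ and $r_1$. By the table in Section B.5, $\beta_1^n=\beta_2^n=0$ for $n\le3$, and so $\beta_2^4=0$. For $n\ge4$, the matrix $q$ has only unstarred main rows, so block row $1$ of $\hat\Gamma+Eq$ vanishes. Induction now gives

$$\beta_2^n=0,\qquad\beta_1^{n+1}=r_t\mathbf e=(Z_{t-1})_{11}\,\mathbf e\qquad\text{for }n\ge3,\ t=\lceil n/2\rceil.$$

Hence iLOLA exists, is consistent, and satisfies

$$\theta+h(\theta)=M(\Omega)\,\theta+\varepsilon\Omega\,(\mathbf e,0).\tag{11}$$

This proves items 1 and 2. The coefficient $\varepsilon\Omega$ computes the halting problem.

**The outcome is uncomputable.** We have $\theta^*=\vartheta(\Omega)$, where

$$\vartheta(\omega)=\varepsilon\omega\,(I-M(\omega))^{-1}(\mathbf e,0).$$

This is a vector of rational functions over $\mathbb Q$, regular at $0$ and at $\Omega$. Since $\vartheta(0)=0\ne\vartheta(\Omega)$, some coordinate $\vartheta_i=f_1/f_2$ is nonconstant, with $f_1,f_2\in\mathbb Q[\omega]$ coprime.

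So $\Omega$ is a root of the nonzero polynomial $f_1-\theta_i^*f_2$. Every real root of a nonzero real polynomial is computable relative to its coefficients (Rice, 1954). Indeed, the root is a simple root of some derivative, and can be located by sign changes in a fixed rational interval. Thus $\theta_i^*$ computes $\Omega$, and hence the halting problem. This proves item 3.

**Nearby consistent updates.** Replace $\Omega$ by a variable $\omega$ in (11). Consistency of the resulting update is a finite system of polynomial equations in $\omega$ over $\mathbb Q$. These equations hold at $\Omega$, which is uncomputable and therefore transcendental. So they hold identically. Taking rational $\omega$ close to $\Omega$ proves item 4. ∎
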